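\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathcal Z}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{\itshape Exactly unbiased and sharp minimax tests on the components of mixture densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples are drawn from mixtures with known, varying weights, and we test whether they have the same components. The observations are not exchangeable, so permutations cannot calibrate the test. We ask for a test whose rejection probability equals $\alpha$ under every null distribution and exceeds $\alpha$ under every alternative, in finite samples. Such a test exists if and only if each weight matrix keeps full rank after any one column is removed. We then show that this requirement has no asymptotic cost. We find the sharp minimax power and the sharp adaptive separation distance over Besov bodies, and we attain both with exactly unbiased tests. For smoothness $s>1/4$ this holds for all weights, however ill-conditioned, for which testing is possible at all. For well-conditioned weights it holds for every $s>0$.
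\end{abstract}

\section{Introduction}
\subsection{Varying mixing weights and exact tests}

In a mixture with varying weights, each observation comes from one of $M$ hidden subpopulations, with known probabilities that change from one observation to the next. This happens when a label is missing for individuals but its frequency is known in each department or area. Autin and Pouet \cite{AP} tested the equality of the components of two such samples and obtained the minimax rate $n^{-2s/(1+4s)}$. They later treated unknown smoothness \cite{AP2} and ill-conditioned weights \cite{AP3}. Doronin and Maiboroda \cite{DM} gave asymptotic tests on moments of the components.

Calibration remains a difficulty. The threshold of \cite{AP} comes from Chebyshev's inequality. In the application given there, a bootstrap threshold of nominal level $10\%$ gave first type errors of at most $0.5\%$. When $M=1$ one would permute the observations, but here their laws differ even under the null hypothesis. This suggests the following question.

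\begin{quote}
Is there a test that rejects with probability exactly $\alpha$ whenever the components agree, and with a larger probability whenever they differ? How much power must it give up?
\end{quote}

We characterize the weights for which such a test exists, and we prove that asymptotically it gives up nothing, even in the constants. This requires the sharp constants of the problem, which we also determine.

For $M=1$, the minimax rates are due to Butucea and Tribouley \cite{BT}. Permutation tests have exact level and optimal rates (Kim, Balakrishnan and Wasserman \cite{KBW}), but exact level does not imply unbiasedness, as rank tests show \cite{JK}. Lehmann \cite{Leh} constructed an unbiased and consistent two-sample test, with no minimax property. McCormack \cite{McC} characterized the existence of unbiased tests in multinomial models. Romano and Wolf \cite{RW} combined conservative finite-sample validity with efficiency for a bounded mean. Sharp constants in Gaussian white noise are due to Ermakov \cite{E90,E17} and, for adaptation, to Ingster and Suslina \cite{IS}, following Spokoiny \cite{Spo}. Our kernel weights are a dyadic version of those in \cite{E17}. We know of no published two-sample test that is both exactly unbiased and sharp minimax, even for $M=1$.

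The construction has two steps. The first is specific to mixtures. The law of an observation is a signed combination of the laws of $M$ others, and this lets us truncate an estimator while changing its mean only by a positive scalar. The second step corrects an asymptotic test with Stein's equation \cite{Ste}, solved by Gaussian interpolation as in Barbour \cite{Bar}. The idea of producing similar tests from a differential operator goes back to Wijsman \cite{Wij}.

Section \ref{s2} contains the procedure and the results, and Section \ref{s3} some open questions. Proofs are in Section \ref{s4} and technical lemmas in the Appendix.

\subsection{Wavelet framework}

Let $\phi$ and $\psi$ generate an orthonormal wavelet basis. They are bounded, supported in $[-L,L]$ for an integer $L\ge1$, and $\int\psi=0$. We write $\Pi_j(x,y)=\sum_k\phi_{jk}(x)\phi_{jk}(y)$ for the projection kernel of level $j$, and also $\Pi_j$ for the projection. A function $d$, possibly vector-valued, belongs to the Besov body $\mathcal B^s_{2,\infty}(R)$ if
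$$\|d-\Pi_jd\|_2^2\le R\,4^{-js}\qquad\text{for all }j\ge0 .$$

\subsection{Description of the testing problem}

We observe independent real variables
$$Y_i\sim\sum_{l=1}^M\omega_l(i)p_l,\qquad Z_i\sim\sum_{l=1}^M\sigma_l(i)q_l,\qquad 1\le i\le n.$$
The probability vectors $\omega(i)$ and $\sigma(i)$ are known and form the columns of matrices $\Omega$ and $\Sigma$. The null hypothesis is $d=0$, where $d=\vec p-\vec q$. A test is a statistic $\Delta\in[0,1]$, the conditional probability of rejection.

\begin{definition}
Let $0<\alpha<1$. A test is strictly unbiased of level $\alpha$ if, for all probability measures $p_l,q_l$ on $\mathbb R$, we have $\E\Delta=\alpha$ when $d=0$ and $\E\Delta>\alpha$ when $d\ne0$.
\end{definition}

No density is assumed in this definition. Since the null hypothesis contains point masses, such a test has to be randomized.

\medskip\noindent\underline{Hypotheses on the model}

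\noindent Put $\Gamma=\Omega\Omega^*$, $\Gamma'=\Sigma\Sigma^*$ and
$$\lambda=\min\{\lambda_{\min}(\Gamma),\lambda_{\min}(\Gamma')\},\qquad V=\Gamma^{-1}+\Gamma'^{-1}.$$
We fix $M$ and a smoothness range $[s_0,s_1]\subset(0,\infty)$. All limits are taken as $\lambda\to\infty$, under one of the following hypotheses.
\begin{itemize}
\item[] HYP-A: $s_0>1/4$, and the weights are arbitrary.
\item[] HYP-B: $\lambda\ge Kn$ for a fixed $K>0$. This is the hypothesis of \cite{AP}.
\end{itemize}

\noindent\underline{The minimax setting}

\noindent Fix $B>0$, and let $\mathcal F$ be the set of densities bounded by $B$. If the basis is not Haar's, we also require the weak condition
\begin{equation}\label{mod}
\|p(\cdot+t)-p\|_1\le1/\log\lambda\qquad\text{for }|t|\le(\log\lambda)^{-2}.
\end{equation}

Let $\mathcal P$ be the partition of $\{1,\dots,M\}$ either into one class (the \emph{Euclidean distance}) or into singletons (the \emph{maximum distance}, used in \cite{AP}). For $I\in\mathcal P$, let $d_I$ and $V_I$ be the corresponding subvector and principal submatrix. Let $\Theta_0$ be the set of null parameters with components in $\mathcal F$. Let $\Theta_1(s,R,\rho)$ be the set of parameters with components in $\mathcal F$ such that
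$$d_I\in\mathcal B^s_{2,\infty}(R)\ \text{ for all }I\in\mathcal P,\qquad \max_{I\in\mathcal P}\|d_I\|_2\ge\rho .$$
The weights will enter the constants through the Frobenius norm
$$v=\max_{I\in\mathcal P}\|V_I\|_F\asymp1/\lambda .$$

For $D>0$ and $j\in\mathbb Z$, put
$$w_j=\min\{1,(D2^{-j})^{2s+1}\},\qquad \theta=R(1-4^{-s})D^{-2s-1},\qquad A^2=\sum_j2^jw_j^2 .$$
Given $\rho$, define $D$ by the first equation below and $\kappa$ by the second:
\begin{equation}\label{kappa}
\theta\sum_j2^jw_j=\rho^2,\qquad \kappa(s,R,\rho)=\frac{\theta A}{\sqrt{2B}\,v}.
\end{equation}
Both $\rho$ and $\kappa$ are continuous and strictly decreasing in $D$. Doubling $D$ multiplies them by $2^{-s}$ and $2^{-2s-1/2}$ respectively. Thus $v\kappa\rho^{-2-1/(2s)}$ is a positive, continuous, periodic function of $\log\rho$. We write $\rho(s,R,\kappa)$ for the inverse function. It satisfies
\begin{equation}\label{orders}
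\rho(s,R,\kappa)\asymp(\kappa/\lambda)^{2s/(4s+1)},\qquad A^2\asymp D\asymp(\lambda/\kappa)^{2/(4s+1)} .
\end{equation}

\noindent\underline{Notation}

\noindent $\Z$ is a standard normal variable, $\Phi$ its distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $C,c$ depend only on the fixed parameters, and $\tilde O(x)$ means $O(x(\log\lambda)^C)$. A sequence is \emph{negligible} if it is $O((\log\lambda)^{-k})$ for every $k$. A probability is \emph{overwhelming} if it is $1-O(\lambda^{-k})$ for every $k$.

\section{Nonparametric test procedure}\label{s2}
\subsection{Definition of the procedure}

Fix $\eta>0$ small enough that, for $s\in[s_0,s_1]$, the number $2/(4s+1)$ lies in $[2\eta,1-2\eta]$ under HYP-A and in $[2\eta,2-2\eta]$ under HYP-B. Let $\mathcal D$ be $[\lambda^\eta,\lambda^{1-\eta}]$ or $[\lambda^\eta,\lambda^{2-\eta}]$ accordingly. Put
$$\eps=\lambda^{-\eta/10},\quad \beta=e^{\sqrt{\log\lambda}},\quad m=\lfloor\lambda/\beta\rfloor,\quad \chi(t)=\min\{1,(2-t)_+\}.$$

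\noindent\underline{Blocks}

\noindent By Lemma \ref{blocks}, the first sample can be split into $m$ parts of size at most $2n/m$, each made of a \emph{reserve} of $M$ indices and a \emph{core}, with two properties.
\begin{itemize}
\item For $i$ in a core, $\omega(i)=\sum_t\pi_{it}\omega(t)$, where $t$ runs over the reserve of the same part, $|\pi_{it}|\le1$ and $\sum_t\pi_{it}=1$.
\item The Gram matrix $\Gamma_a$ of the $a$-th core satisfies $(1-\delta_0)\Gamma\preceq m\Gamma_a\preceq(1+\delta_0)\Gamma$, with $\delta_0$ negligible.
\end{itemize}
Split the second sample likewise. Block $a$ is the union of the two $a$-th parts, and we denote its observations by $X_i$. Give a core observation the coefficient $c_i=\Gamma_a^{-1}\omega(i)$ or $c_i=-\Gamma_a'^{-1}\sigma(i)$, according to its sample. Summing over the two cores,
\begin{equation}\label{ci}
\sum_ic_i\,\mathrm{Law}(X_i)=d,\qquad V_a:=\sum_ic_ic_i^*=\Gamma_a^{-1}+\Gamma_a'^{-1},\qquad \tr V_a\le C/\beta\le1 .
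\end{equation}

\noindent\underline{Bounded block estimators}

\noindent Let $I\subset\{1,\dots,M\}$, and let $\e:\mathbb R\to\ell_2$ be measurable with $E=\sup\|\e\|<\infty$. The raw estimator
$$\xi_a=\sum_i(c_i)_I\otimes\e(X_i)$$
has mean $\bar\xi=(\int\e\,\mathrm d(p_l-q_l))_{l\in I}$. Let $\xi_a^{i\to t}$ be the same sum with $X_i$ replaced by the reserve observation $X_t$. Define
\begin{equation}\label{trunc}
\tilde\xi_a=\sum_i(c_i)_I\otimes\e(X_i)\ \sum_t\pi_{it}\,\chi\Big(\frac{\|\xi_a^{i\to t}\|}{E\log\lambda}\Big).
\end{equation}

\noindent\underline{Test statistics}

\noindent A kernel $\K(x,y)=\langle\e(x),\e(y)\rangle$ has \emph{scale} $D\in\mathcal D$ if its operator norm on $L_2$ is at most $1$ and
$$|\K(x,y)|\le C_0D\,\mathbf 1\{|x-y|\le C_0/D\}$$
for a fixed $C_0$. Take $N\le(\log\lambda)^2$ triples $(\K_\nu,I_\nu,\varsigma_\nu)$, where $\K_\nu$ has scale $D_\nu$, $I_\nu\in\mathcal P$ and $\varsigma_\nu\asymp\sqrt{D_\nu}/\lambda$. Our tests use the \emph{standard triples}, in which
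\begin{equation}\label{std}
\K=\sum_j(w_{j-1}-w_j)\Pi_j,\qquad\varsigma=\sqrt2\,vA ,
\end{equation}
for some $s\in[s_0,s_1]$ and $D\in\mathcal D$. This kernel has scale $D$, because only levels with $2^j>D$ occur in it.

Let $y_a^\nu=\tilde\xi_a^\nu/\sqrt{m(m-1)\varsigma_\nu}$. Let $U^\nu$ be the matrix with zero diagonal and with entries $U^\nu_{ab}=\langle y^\nu_a,y^\nu_b\rangle$ for $a\ne b$. Put
$$r_a^\nu=\sum_bU^\nu_{ab},\quad W_\nu=\sum_ar^\nu_a,\quad G_{\nu\nu'}=\sum_ar_a^\nu r_a^{\nu'},\quad H_{\nu\nu'}=\sum_{a,b}U^\nu_{ab}U^{\nu'}_{ab},$$
$$Q=4G-2H,\qquad S_0=1+\tr(G+H),\qquad\mathcal C_\nu=\sum_ay^\nu_a\otimes y^\nu_a .$$
Thus $W_\nu$ is a block version of a positive combination of the statistics $T_j$ of \cite{AP}, and $Q$ estimates the covariance of $W$. We need two more statistics, $S$ and $\chi_*$.
\begin{itemize}
\item Under HYP-A, $\chi_*=1$ and $S=S_0+\eps^{-2}\sum_\nu\|\mathcal C_\nu\|_4^2$, where $\|\cdot\|_4$ is the Schatten norm.
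\item Under HYP-B, $S=S_0$ and $\chi_*=\chi(\ell/\eps)$. Here $\ell=\max_{\nu,x}\sum_a\ell_a(\nu,x)$, and $\ell_a(\nu,x)$ is $\beta^2\sqrt{D_\nu}/\lambda$ times the number of observations of block $a$ within distance $C_0/D_\nu$ of $x$.
\end{itemize}
For any statistic $F$, we write $F^a$ and $F^{ab}$ for its values when block $a$, or blocks $a$ and $b$, are omitted from all sums. The normalizations stay unchanged.

\medskip\noindent\underline{Decision rule}

\noindent For $x\in\mathbb R^N$ and a positive definite matrix $\Xi$, let $\mathsf H(x,\Xi)$ be the probability that a $\mathcal N(x,\Xi)$ vector has a positive coordinate. Let $\vartheta$ be a smooth function from symmetric matrices to $[0,1]$, equal to $1$ within Frobenius distance $1/4$ of the positive semidefinite cone and to $0$ beyond distance $1/2$. Mollifying each entry at scale $1/(8N)$ gives such a function with derivatives of order at most $3$ bounded by $CN^3$.

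As functions of $(W,Q,S)$, define
$$\tau=S(\log\lambda)^{-4},\qquad \mathbf t_\nu=z_{\alpha/N}\sqrt{Q_{\nu\nu}+\tau},\qquad \alpha_0=\mathsf H(-\mathbf t,\tau\mathrm{Id}+Q),$$
\begin{equation}\label{f}
f(W,Q,S)=\vartheta(Q/\tau)\,\frac{1-\alpha}{1-\alpha_0}\int_0^1\nabla_x\mathsf H\big(uW-\mathbf t,\ \tau\mathrm{Id}+(1-u^2)Q\big)\,\mathrm du ,
\end{equation}
with $f=0$ where $\vartheta=0$. The union bound gives $\alpha_0\le\alpha$. Each $f_\nu$ is nonnegative, since $\mathsf H$ increases in each coordinate of $x$.

Finally, let $\tilde\xi^0_a$ be given by (\ref{trunc}) with $I=\{1,\dots,M\}$ and $\e_0(x)=e^{-x^2/2}(x^k/\sqrt{k!})_{k\ge0}$. The corresponding kernel $e^{-(x-y)^2/2}$ has a positive Fourier transform, so $\bar\xi^0=0$ only if $d=0$. Our procedure is
\begin{equation}\label{test}
\Delta^*=\alpha+(1-\sqrt\eps)\big(\Psi+\eps\langle\tilde\xi_1^0,\tilde\xi_2^0\rangle\big),\qquad
\Psi=\sum_\nu\sum_{a\ne b}U^\nu_{ab}\,\big[\chi_*f_\nu(W,Q,S)\big]^{ab}.
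\end{equation}

\subsection{Properties of the statistic}

The first two propositions hold for arbitrary components and for $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on the fixed parameters.

\begin{proposition}\label{p1}
We have $\E\tilde\xi_a=\gamma_a\bar\xi$ for a scalar $\gamma_a\in(0,1]$, and $\|\tilde\xi_a\|\le3E\log\lambda$ for all data. Moreover $\tilde\xi_a=\xi_a$ with overwhelming probability.
\end{proposition}

\begin{proposition}\label{p2}
$\Delta^*$ takes values in $[0,1]$ and is strictly unbiased of level $\alpha$. Whenever $\chi_*=\vartheta(Q/\tau)=1$,
\begin{equation}\label{dom}
\Delta^*\ge\max_\nu\Phi\big((W_\nu-\mathbf t_\nu)/\sqrt\tau\big)-2\sqrt\eps .
\end{equation}
\end{proposition}

Put $\mu_\nu=\|\bar\xi^\nu\|^2/\varsigma_\nu$.

\begin{proposition}\label{p3}
With standard triples, uniformly over components in $\mathcal F$,
$$\E\Delta^*\ge\Phi\Big((1-o(1))B^{-1/2}\max_\nu\mu_\nu-z_{\alpha/N}\Big)-o(1).$$
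\end{proposition}

\subsection{Existence and minimax performance}

The first theorem is not asymptotic and uses neither HYP-A nor HYP-B.

\begin{theorem}[Existence]\label{t0}
A strictly unbiased test of level $\alpha$ exists if and only if $\Omega$ and $\Sigma$ both have rank $M$ after the removal of any one column.
\end{theorem}

From now on we assume HYP-A or HYP-B and fix $R>0$. A sequence of tests has \emph{asymptotic level} $\alpha$ if $\limsup\sup_{\Theta_0}\E\Delta\le\alpha$.

\begin{theorem}[Upper bound]\label{t1}
Fix $s\in[s_0,s_1]$ and $\kappa>0$, and let $\rho=\rho(s,R,\kappa)$. There is a test of the form (\ref{test}), strictly unbiased of level $\alpha$ for all $\lambda\ge\lambda_0$, such that
$$\liminf\ \inf_{\Theta_1(s,R,\rho)}\E\Delta^*\ge\Phi(\kappa-z_{\alpha/|\mathcal P|}).$$
\end{theorem}

\begin{theorem}[Lower bound]\label{t2}
In the same setting, every sequence of tests of asymptotic level $\alpha$ satisfies
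$$\limsup\ \inf_{\Theta_1(s,R,\rho)}\E\Delta\le\Phi(\kappa-z_\alpha).$$
\end{theorem}

For the Euclidean distance $|\mathcal P|=1$, so the two bounds coincide. The next result is sharp for both distances.

\begin{theorem}[Sharp adaptation]\label{t3}
Let $s_0<s_1$ and
$$\Theta_1(c)=\bigcup_{s\in[s_0,s_1]}\Theta_1\Big(s,R,\rho\big(s,R,c\sqrt{2\log\log\lambda}\big)\Big).$$
\begin{enumerate}
\item There is a test of the form (\ref{test}), not depending on $s$, $R$ or $B$, which is strictly unbiased of level $\alpha$ for all $\lambda\ge\lambda_0$ and satisfies $\inf_{\Theta_1(c)}\E\Delta^*\to1$ for every $c>1$.
\item If $c<1$, every sequence of tests of asymptotic level $\alpha$ satisfies $\limsup\inf_{\Theta_1(c)}\E\Delta\le\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Discussion about the weights and the constants}

The smallest eigenvalue $\lambda$ sets the rate, as in \cite{AP,AP3}. The constant depends on more of the spectrum: on $\|V\|_F$ for the Euclidean distance and, in Theorem \ref{t3}, on $\max_lV_{ll}$ for the maximum distance. The price of adaptation involves $\log\log\lambda$, which can be much smaller than $\log\log n$.

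The condition $\lambda\to\infty$ is necessary. Perturb uniform components of one sample by a single wavelet of size $C\rho$, along an eigenvector for $\lambda$. The likelihood ratio has second moment at most $\exp(C\lambda\rho^2)$. So if $\lambda$ stays bounded, no test has nontrivial minimax power as $\rho\to0$.

To see the role of the reserves, take $M=2$ and $\omega_1(i)=\sigma_1(i)=\frac12\pm h$, with each sign used equally often. Then $\lambda=2nh^2$, and any linear combination of the laws of the $Y_i$ that equals $p_1$ has coefficients of absolute sum at least $1/(2h)$. For $h=\sqrt{(\log n)/n}$ this is exponential in $\lambda$, so the raw statistics have no useful deterministic bound. Proposition \ref{p1} gives a bound of order $\log\lambda$ whatever $n$ is, and it preserves the direction of the mean exactly.

\section{Open questions}\label{s3}

We have not treated ill-conditioned weights when $s\le1/4$. For known $s$ and the maximum distance, Theorems \ref{t1} and \ref{t2} leave the gap between $z_{\alpha/M}$ and $z_\alpha$. Finally, our proof gives a very large $\lambda_0$, and we make no claim about performance at moderate sample sizes. A version of (\ref{test}) with good numerical constants would be useful.

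\section{Proofs of main results}\label{s4}
\subsection{Proofs of Propositions}

\pf{Proposition \ref{p1}}
Write $g(\xi)=\chi(\|\xi\|/(E\log\lambda))$. The reserve is independent of the core, and $\mathrm{Law}(X_i)=\sum_t\pi_{it}\mathrm{Law}(X_t)$. Therefore
$$\sum_t\pi_{it}\E g(\xi_a^{i\to t})=\E g(\xi_a)=:\gamma_a$$
for every $i$. Since $X_i$ is independent of $\xi_a^{i\to t}$, we get $\E\tilde\xi_a=\gamma_a\bar\xi$.

Next, $\|\xi_a^{i\to t}-\xi_a\|\le2E|c_i|$ and $\sum_t\pi_{it}=1$. Hence
$$\|\tilde\xi_a-g(\xi_a)\xi_a\|\le\frac{2ME}{\log\lambda}\sum_i|c_i|^2 .$$
Together with $\|g(\xi_a)\xi_a\|\le2E\log\lambda$ and (\ref{ci}), this gives the deterministic bound.

If $\|\xi_a\|\le E(\log\lambda-2)$, all cutoffs in (\ref{trunc}) equal $1$ and $\tilde\xi_a=\xi_a$. We have $\E\|\xi_a\|\le(2\sqrt M+1)E$, so the bounded differences inequality gives
\begin{equation}\label{tail}
\PP\big(\|\xi_a\|>(2\sqrt M+1+t)E\big)\le e^{-t^2/2}.
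\end{equation}
This proves the last assertion, and also that $\gamma_a>0$.\qed

\pf{Proposition \ref{p2}}
\emph{The expectation.} The two factors in each term of $\Psi$ are independent. Thus
$$\E\Psi=\sum_\nu\sum_{a\ne b}\frac{\gamma_a^\nu\gamma_b^\nu\,\mu_\nu}{m(m-1)}\,\E[\chi_*f_\nu]^{ab},\qquad \E\langle\tilde\xi^0_1,\tilde\xi^0_2\rangle=\gamma^0_1\gamma^0_2\|\bar\xi^0\|^2 .$$
Both vanish if $d=0$. Otherwise the first is nonnegative and the second is positive. It remains to prove the pointwise bounds.

\emph{Stein's equation.} Put $\mathcal Af=\sum_\nu W_\nu f_\nu-\sum_{\nu,\nu'}Q_{\nu\nu'}\,\partial f_\nu/\partial W_{\nu'}$. By the heat equation,
$$\frac{\mathrm d}{\mathrm du}\mathsf H\big(uW-\mathbf t,\tau\mathrm{Id}+(1-u^2)Q\big)=W\cdot\nabla_x\mathsf H-u\tr(Q\nabla_x^2\mathsf H).$$
Integrate over $[0,1]$ and write $h=\mathsf H(W-\mathbf t,\tau\mathrm{Id})$. Since $\alpha_0\le\alpha$, we obtain
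\begin{equation}\label{Af}
\mathcal Af=\vartheta\,\frac{1-\alpha}{1-\alpha_0}(h-\alpha_0)\in[-\alpha,1-\alpha].
\end{equation}
When $\vartheta=1$,
\begin{equation}\label{Af2}
\alpha+\mathcal Af=1-\frac{1-\alpha}{1-\alpha_0}(1-h)\ge h\ge\max_\nu\Phi\big((W_\nu-\mathbf t_\nu)/\sqrt\tau\big).
\end{equation}

\emph{Regularity of $f$.} The function $f$ is homogeneous:
$$f(tW,t^2Q,t^2S)=t^{-1}f(W,Q,S)\qquad(t>0).$$
Partial derivatives of $\mathsf H$ of order $k$ in $x$ are bounded by $C_k\lambda_{\min}(\Xi)^{-k/2}$, and a derivative in $\Xi$ is a multiple of a second derivative in $x$. On the support of $\vartheta$ we have $Q\succeq-\tau\mathrm{Id}/2$, so all covariances in (\ref{f}) dominate $\tau\mathrm{Id}/2$. Hence $f$ and its derivatives up to order $3$ are $\tilde O(1)$ on the set $\{1/2\le S\le2,\ |Q_{\nu\nu'}|\le5\}$, uniformly in $W$. By homogeneity, $f=\tilde O(1)$ whenever $S\ge1$ and $|Q_{\nu\nu'}|\le4S$. This covers all its arguments in (\ref{test}).

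We now show that, for all data,
\begin{equation}\label{key}
\Psi=\chi_*\mathcal Af+\tilde O(\eps).
\end{equation}

\emph{Under HYP-A.} Divide all the matrices $U^\nu$ by the number $\sqrt S$, computed from the full sample, and rescale the other statistics accordingly. By homogeneity this changes neither $\Psi$ nor $\mathcal Af$. Lemmas \ref{dense} and \ref{taylor}(a) verify the assumptions of Lemma \ref{taylor}(b) with $F=(Q,S)$ and $T=\tilde O(1)$. Summing its conclusion over $\nu$ gives (\ref{key}).

\emph{Under HYP-B.} Each block has at most $C\beta$ observations, and $|c_i|\le C/\beta$. Thus $\tilde\xi_a=\xi_a$ identically, and $\ell_a\le C\beta^3\lambda^{-\eta/2}\le\eps$. Moreover
\begin{equation}\label{row}
\sum_b|U^\nu_{ab}|\le\frac C\beta\sum_{i\in a}|c_i|\sum_b\ell_b(\nu,X_i)\le\ell .
\end{equation}
Evaluating the $\ell_a$ at a pair $(\nu,x)$ that attains $\ell$, we have $0\le\ell-\ell^{ab}\le\ell_a+\ell_b$. If $\ell\ge4\eps$, all cutoffs vanish and (\ref{key}) is trivial. Otherwise
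$$\sum_{a,b}|U^\nu_{ab}|\,|\chi_*^{ab}-\chi_*|\le\eps^{-1}\sum_{a,b}|U^\nu_{ab}|(\ell_a+\ell_b)\le2\ell^2/\eps\le32\eps .$$
So we may replace $\chi_*^{ab}$ by $\chi_*$. By (\ref{row}), $\|U^\nu\|_{op}$ and $|r^\nu_a|$ are at most $4\eps$, and Lemma \ref{taylor} applies after the same rescaling. This proves (\ref{key}).

\emph{Conclusion.} For $\lambda\ge\lambda_0$, the remainder in (\ref{key}) and the term $\eps\langle\tilde\xi^0_1,\tilde\xi^0_2\rangle$ total at most $\sqrt\eps\min(\alpha,1-\alpha)$ in absolute value. Since $(1-\sqrt\eps)(1+\sqrt\eps)\le1$, (\ref{Af}) gives $0\le\Delta^*\le1$. Inequality (\ref{dom}) follows from (\ref{Af2}).\qed

\pf{Proposition \ref{p3}}
As in the Appendix, moments refer to the raw blocks. We first bound $\sigma_\nu^2=\mathrm{Var}\,W_\nu$. For the kernel (\ref{std}),
$$\int\K(x,y)^2\,\mathrm dy=\sum_j(w_{j-1}^2-w_j^2)\Pi_j(x,x),\qquad\sum_j(w_{j-1}^2-w_j^2)2^j=A^2 .$$
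The function $2^{-j}\Pi_j(x,x)$ is bounded, has period $2^{-j}$ and has mean $1$. For the Haar basis it equals $1$. For other bases, averaging over shifts and using (\ref{mod}) shows that its integral against a density of $\mathcal F$ is $1+o(1)$, uniformly for $2^j>D$. Thus $\E\K(X_i,X_{i'})^2\le(B+o(1))A^2$ for distinct observations, and Lemma \ref{mom} gives
$$\sigma_\nu^2\le B+o(1)+C\mu_\nu/\sqrt{D_\nu}.$$

By Lemmas \ref{good} and \ref{clt}(a), with probability tending to one, $\chi_*=1$ and
\begin{equation}\label{conc}
\|Q-\E Q\|_F+|S-\E S_0|\le\sqrt\eps\,\E S_0 .
\end{equation}
Since $\E Q\succeq0$, we then have $\vartheta(Q/\tau)=1$, and (\ref{dom}) holds. Choose $\nu$ with $\mu_\nu$ maximal, and write $z=z_{\alpha/N}$.

Suppose $\mu_\nu>\beta$. Lemma \ref{mom} gives $\sigma_\nu^2\le C\mu_\nu$ and $\E S_0\le CN\mu_\nu^2/\beta$. Hence $W_\nu/\mu_\nu\to1$ in probability, while
$$|\mathbf t_\nu|+\sqrt\tau\le C(1+|z|)\sqrt S=o_P(\mu_\nu).$$
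Therefore $\E\Delta^*\to1$.

Suppose $\mu_\nu\le\beta$. Then $\E S_0\le CN$, so $\bar\tau=(\log\lambda)^{-4}\E S_0$ lies between $(\log\lambda)^{-4}$ and $C(\log\lambda)^{-2}$. By (\ref{conc}) and Lemma \ref{mom}, the pair $(Q_{\nu\nu},\tau)$ is within $\lambda^{-c}$ of $(\sigma_\nu^2,\bar\tau)$. Since $W_\nu=O_P(\beta)$, substituting the latter pair changes the $\nu$-th term of (\ref{dom}) by $o_P(1)$. Lemma \ref{clt}(b) now gives
$$\E\Delta^*\ge\E\Phi\Big(\frac{\mu_\nu+\sigma_\nu\Z-z\sqrt{\sigma_\nu^2+\bar\tau}}{\sqrt{\bar\tau}}\Big)-o(1)=\Phi\Big(\frac{\mu_\nu}{\sqrt{\sigma_\nu^2+\bar\tau}}-z\Big)-o(1).$$
Here $\sigma_\nu^2+\bar\tau\le B+o(1)$, which completes the proof.\qed

\subsection{Proofs of Theorems}

\pf{Theorem \ref{t0}}
Suppose that some $x\ne0$ is orthogonal to all the $\omega(i)$ except at most one. Let every $q_l$ be uniform on $[0,1]$, and let $p_l=q_l+tx_l\psi_H$, with $\psi_H$ the Haar wavelet and $|t|$ small. At most one observation has a law depending on $t$. Hence $\E\Delta$ is affine in $t$ and cannot have a strict minimum at $0$. The same argument applies to $\Sigma$.

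For the converse we use a leave-out estimator, as Kline, Saggio and S\o lvsten \cite{KSS} do for variance components. Put
$$\zeta_i=\Gamma^{-1}\omega(i)\otimes\e_0(Y_i)-\Gamma'^{-1}\sigma(i)\otimes\e_0(Z_i),$$
so that $\sum_i\zeta_i$ has mean $\bar\xi^0$. Let $\zeta^{(i)}$ be the analogous sum for the samples deprived of index $i$, with the Gram matrices recomputed. It exists by assumption, has mean $\bar\xi^0$ and is independent of $\zeta_i$. So $T=\sum_i\langle\zeta_i,\zeta^{(i)}\rangle$ is bounded and has mean $\|\bar\xi^0\|^2$. Take $\Delta=\alpha+cT$ with $c>0$ small.\qed

\pf{Theorem \ref{t1}}
Take $D$ from (\ref{kappa}). By (\ref{orders}) it lies in $\mathcal D$ for large $\lambda$. Use one standard triple for each $I\in\mathcal P$, so that $N=|\mathcal P|$.

If $w_{j-1}>w_j$, then $\theta\sum_{j'\ge j}2^{j'}w_{j'}=R4^{-js}$. For a class $I$ with $\|d_I\|_2\ge\rho$, it follows that
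\begin{align}
\|\bar\xi\|^2&=\sum_j(w_{j-1}-w_j)\|\Pi_jd_I\|_2^2\ge\sum_j(w_{j-1}-w_j)(\rho^2-R4^{-js})\nonumber\\
&=\theta\sum_j(w_{j-1}-w_j)\sum_{j'<j}2^{j'}w_{j'}=\theta A^2 .\label{signal}
\end{align}
Thus $\max_\nu\mu_\nu\ge\sqrt B\,\kappa$. We conclude with Propositions \ref{p2} and \ref{p3}.\qed

\pf{Theorem \ref{t2}}
\emph{The prior.} Fix $B'<B$ and $\delta>0$, and let $p_0=B'\mathbf 1_{[0,1/B']}$. In this proof $D$, $\theta$ and $w_j$ correspond to the distance $(1+\delta)\rho$. For a large fixed $T$, let $\Lambda$ be the set of $(j,k)$ such that $|j-\log_2D|\le T$ and $2^{-j}[k-L,k+L]\subset[0,1/B']$. The number $n_j$ of its elements at such a level $j$ lies in $[2^j/B'-2L,\,2^j/B']$.

Choose $I$ with $\|V_I\|_F=v$. Let $(x_l)$ be an orthonormal eigenbasis of $V_I$, extended by zeros to $\mathbb R^M$. For $(j,k)\in\Lambda$, let $\zeta_{jk}=\sum_l\pm x_l$, with independent uniform signs. Put
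$$\vec g=\frac1v\sum_\Lambda\sqrt{B'\theta w_j}\,\zeta_{jk}\psi_{jk},\qquad p_l=p_0+(\Gamma^{-1}\vec g)_l,\qquad q_l=p_0-(\Gamma'^{-1}\vec g)_l .$$
The perturbations have integral zero and supremum norm $O(\rho)$. So these functions belong to $\mathcal F$ for large $\lambda$.

We have $d=V\vec g$ and $|(V\zeta_{jk})_I|=v$. The energy of $d_I$ at level $j$ is therefore
$$n_jB'\theta w_j\le\theta2^jw_j\le R(1-4^{-s})4^{-js},$$
and $d_I\in\mathcal B^s_{2,\infty}(R)$. For the maximum distance, the other coordinates have no more energy, since $|V_{ll'}|\le v$. If $T$ is large enough in terms of $\delta$, the total energy of $d_I$ is at least $\rho^2$ for large $\lambda$. The prior is thus supported on $\Theta_1(s,R,\rho)$.

Put $A'^2=\sum_jn_jw_j^2$ and $\kappa'=\theta A'/(\sqrt2v)$. Then
$$\kappa'\le\sqrt{B/B'}\,\kappa(s,R,(1+\delta)\rho).$$
By the periodicity noted after (\ref{kappa}), the right side can be made at most $(1+\delta')\kappa$ for any given $\delta'>0$. The choices of $B'$, $\delta$ and $T$ are uniform in $s\in[s_0,s_1]$ and in $\rho$.

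\emph{The likelihood ratio.} Let $\E_0$ refer to all components equal to $p_0$, and $\E_\pi$ to the mixture over the prior. Let $\mathcal L_\zeta$ be the likelihood ratio for given signs, and $\mathcal L$ its average over the signs. Orthonormality and $1+x\le e^x$ give
$$\E_0\mathcal L_\zeta\mathcal L_{\zeta'}\le\exp\Big(\sum_\Lambda\theta w_jv^{-2}\,\zeta_{jk}^*V\zeta'_{jk}\Big).$$
Averaging and using $\cosh x\le e^{x^2/2}$, we get $\E_0\mathcal L^2\le e^{\kappa'^2}$.

We identify the law of $\mathcal L$ by showing that one statistic accounts for this whole second moment, in the spirit of Janson \cite{Jan}. Suppose that $\kappa'^2\le2\log\log\lambda$. Let $W$ be the raw statistic for the class $I$, the kernel $\sum_\Lambda w_j\psi_{jk}\otimes\psi_{jk}$ and $\varsigma=\sqrt2B'vA'$. This kernel has scale $D$. The mean of $W$ is $0$ under the null hypothesis and $\kappa'$ at every point of the prior. In both cases $\E\K(X_i,X_{i'})^2=(1+O(\rho))B'^2A'^2$. By Lemma \ref{mom}, the variance of $W$ is $1$ up to a negligible term.

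Let $g_0(x)=e^{\kappa'x-\kappa'^2/2}$ and $g=\min\{g_0,(\log\lambda)^7\}$. Both $g$ and $g^2$ have Lipschitz constant $\tilde O(1)$. Lemma \ref{clt}(b) gives
\begin{align*}
\E_0(\mathcal L-g(W))^2&=\E_0\mathcal L^2-2\E_\pi g(W)+\E_0g(W)^2\\
&\le e^{\kappa'^2}-2\E g(\kappa'+\Z)+\E g(\Z)^2+o(1)\\
&=\E(g_0-g)(\Z)^2+o(1)\le e^{3\kappa'^2}(\log\lambda)^{-7}+o(1)\to0 .
\end{align*}
Applying the same lemma once more, uniformly for $0<t\le(\log\lambda)^7$,
\begin{equation}\label{lr}
\E_0\min(\mathcal L,t)=\E\min(g_0(\Z),t)+o(1).
\end{equation}

\emph{Conclusion.} Take $t=g_0(z_\alpha)$, which is bounded. Every sequence of tests of asymptotic level $\alpha$ satisfies
$$\E_\pi\Delta\le t\,\E_0\Delta+1-\E_0\min(\mathcal L,t)\le\Phi(\kappa'-z_\alpha)+o(1).$$
Let $\delta'\to0$.\qed

\pf{Theorem \ref{t3}}
1. Use the standard triples for all $I\in\mathcal P$ and all $(s,\log D)$ in a grid of $[s_0,s_1]\times\log\mathcal D$, with mesh of order $1/\log\log\lambda$ and endpoints included. Then $N\asymp\log\lambda\,(\log\log\lambda)^2$, so $z_{\alpha/N}\sim\sqrt{2\log\log\lambda}$.

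Consider an alternative in $\Theta_1(c)$ and its pair $(s,D)$. Choose the nearest grid point with $s'\le s$ and $D'\ge D$. Its weights dominate the $w_j$, so its kernel dominates that of $(s,D)$ as an operator, and the lower bound (\ref{signal}) holds for it. Its value of $A$ differs by a factor $1+o(1)$, because $A^2/D$ is positive, continuous in $(s,\log D)$ and periodic in $\log D$. Hence
$$\max_\nu\mu_\nu\ge(c-o(1))\sqrt{2B\log\log\lambda},$$
and Propositions \ref{p2} and \ref{p3} apply.

2. Use the priors of the previous proof, with $\kappa'\le c'\sqrt{2\log\log\lambda}$ for a fixed $c'\in(c,1)$. By (\ref{orders}), we can choose $J\asymp\log\lambda$ values of $s$ whose sets of levels are disjoint. By orthogonality, their likelihood ratios satisfy $\E_0\mathcal L_i\mathcal L_{i'}=1$ for $i\ne i'$.

Put $t=J/\log\log\lambda$. By (\ref{lr}), uniformly in $i$,
$$\E_0\min(\mathcal L_i,t)\ge\PP(\kappa_i'\Z+\kappa_i'^2/2\le\log t)-o(1)\to1 .$$
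The average of the variables $\min(\mathcal L_i,t)$ has second moment at most $1+t/J$, so it tends to $1$ in $L_2$. The average of the $\mathcal L_i$ dominates it and has mean $1$, so it tends to $1$ in $L_1$. The power averaged over the $J$ priors is therefore at most $\alpha+o(1)$.\qed

\section{Appendix}

The first three lemmas are deterministic.

\begin{lemma}\label{blocks}
For large $\lambda$, the parts described in Section \ref{s2} exist, with $\delta_0=C\sqrt{(\log\lambda)/\beta}$.
\end{lemma}

\pf{Lemma \ref{blocks}}
The vectors $x_i=\Gamma^{-1/2}\omega(i)$ satisfy $|x_i|^2\le1/\lambda$ and $\sum_ix_ix_i^*=\mathrm{Id}$. Assign the indices independently and uniformly to $m$ parts. Each entry of the sum of $x_ix_i^*$ over one part has summands bounded by $1/\lambda$ and variance at most $M/(m\lambda)$. By Bernstein's inequality, with probability tending to one, all these sums are within $Cm^{-1}\sqrt{(\log\lambda)/\beta}$ of $\mathrm{Id}/m$. Since $n/m\ge\beta$, all sizes are also at most $2n/m$ with probability tending to one.

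Fix such an assignment. In each part, take as reserve $M$ weight vectors whose determinant is largest in absolute value. Cramer's rule gives $|\pi_{it}|\le1$, and summing coordinates gives $\sum_t\pi_{it}=1$. Removing the reserve changes the sum of $x_ix_i^*$ by at most $M/\lambda\le M/(m\beta)$.\qed

For a statistic $F$, put $\partial_aF=F-F^a$, $\partial_{ab}F=F-F^a-F^b+F^{ab}$ and
$$|F|_\partial^2=\sum_a(\partial_aF)^2+\sum_{a\ne b}(\partial_{ab}F)^2 .$$

\begin{lemma}\label{taylor}
Suppose that $\tr(G+H)\le1$, $\|U^\nu\|_{op}\le\eps$ and $|r^\nu_a|\le\eps$ for all $\nu,a$.
\begin{itemize}
\item[(a)] Every entry $F$ of $G$ or $H$ satisfies $|F|_\partial\le C\eps$.
\item[(b)] Let $T\ge N$, and let $F$ be a vector of at most $T$ statistics with $|F_i|_\partial\le T\eps$. Let $f$ be a real function whose derivatives of orders $1,2,3$ are bounded by $T$ within distance $CT^2\eps$ of $(W,F)$. Then
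$$\Big|\sum_{a\ne b}U^\nu_{ab}f(W^{ab},F^{ab})-W_\nu f+\sum_{\nu'}Q_{\nu\nu'}\frac{\partial f}{\partial W_{\nu'}}\Big|\le CT^C\eps,$$
where $f$ and its derivatives are evaluated at $(W,F)$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{taylor}}
(a) Write $U,r$ and $U',r'$ for the quantities with indices $\nu$ and $\nu'$. Collecting the terms that contain $a$, or both $a$ and $b$, gives
\begin{align*}
\partial_aH_{\nu\nu'}&=2(UU')_{aa},\qquad\partial_{ab}H_{\nu\nu'}=2U_{ab}U'_{ab},\\
\partial_aG_{\nu\nu'}&=r_ar'_a+(Ur')_a+(U'r)_a-(UU')_{aa},\\
\partial_{ab}G_{\nu\nu'}&=(UU'+U'U)_{ab}+U_{ab}(r'_a+r'_b)+U'_{ab}(r_a+r_b)-2U_{ab}U'_{ab}.
\end{align*}
The vectors $r,r'$ and the matrices $U,U'$ have Euclidean norm at most $1$. So each term, viewed as an array in $a$ or in $(a,b)$, has Euclidean norm at most $2\eps$.

(b) In this proof the $O$ terms hide powers of $T$. Let $X=(W,F)$, $x_a=\partial_aX$, $x_{ab}=\partial_{ab}X$ and $g=f(X)$. The $W_{\nu'}$ coordinates of $x_a$ and $x_{ab}$ are $2r_a^{\nu'}$ and $2U_{ab}^{\nu'}$. Thus $|x_a|$ and $|x_{ab}|$ are $O(\eps)$, while $\sum|x_a|^2+\sum|x_{ab}|^2=O(1)$. We have the exact identity
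$$\sum_{a\ne b}U^\nu_{ab}g^{ab}=W_\nu g-2\sum_ar^\nu_a\partial_ag+\sum_{a\ne b}U^\nu_{ab}\partial_{ab}g .$$
Since $X^{ab}=X-x_a-x_b+x_{ab}$, Taylor's formula gives
\begin{align*}
\partial_ag&=\nabla f\cdot x_a+O(\eps|x_a|),\\
\partial_{ab}g&=f(X^{ab})-f(X-x_a-x_b)+\int_0^1\!\!\int_0^1\nabla^2f(X-tx_a-t'x_b)[x_a,x_b]\,\mathrm dt\,\mathrm dt'\\
&=\nabla f\cdot x_{ab}+\nabla^2f[x_a,x_b]+O\big(\eps|x_{ab}|+\eps|x_a||x_b|\big).
\end{align*}
By the Cauchy--Schwarz inequality, the remainders contribute $O(\eps)$, and so do the $F$ coordinates of the gradient terms. The Hessian term contributes $O(\|U^\nu\|_{op}\sum|x_a|^2)=O(\eps)$. The $W$ coordinates of the gradient terms contribute $-\sum_{\nu'}(4G-2H)_{\nu\nu'}\,\partial f/\partial W_{\nu'}$.\qed

\begin{lemma}\label{dense}
Under HYP-A, for large $\lambda$ and all data,
$$\|U^\nu\|_{op}\le\|\mathcal C_\nu\|_{op}\le\eps\sqrt S,\qquad|r^\nu_a|\le\eps\sqrt{S_0},\qquad|S-S_0|_\partial\le\eps S .$$
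\end{lemma}

\pf{Lemma \ref{dense}}
By Proposition \ref{p1}, $\|y^\nu_a\|^2\le\delta$ for a deterministic $\delta$ with
\begin{equation}\label{md}
m\delta^2\le\lambda^{-1+o(1)}\max_\nu D_\nu\le\eps^9 .
\end{equation}
We drop the index $\nu$. The matrix $U$ is the Gram matrix of the $y_a$ minus its diagonal. Both are positive semidefinite, with norm at most $\|\mathcal C\|_{op}\le\|\mathcal C\|_4\le\eps\sqrt S$. This proves the first claim.

Next, $\|\sum_by_b\|^2\le W+m\delta\le\sqrt{mS_0}+m\delta$. Hence
$$r_a^2\le2\delta\big(\sqrt{mS_0}+m\delta+\delta\big)\le\eps^2S_0 .$$

Finally, the function $X\mapsto\|X\|_4^2=(\tr X^4)^{1/2}$ is continuously differentiable. By H\"older's inequality, its second derivative at $X\ne0$ in directions $X',X''$ is at most $10\|X'\|_4\|X''\|_4$ in absolute value. Therefore
$$\big|\partial_a\|\mathcal C\|_4^2\big|\le2\delta\|\mathcal C\|_4\le2\delta\eps\sqrt S,\qquad\big|\partial_{ab}\|\mathcal C\|_4^2\big|\le10\delta^2 .$$
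The last claim follows from (\ref{md}).\qed

In the remaining lemmas the components are densities bounded by $B$, and all bounds are uniform over them. Moments are computed with the raw blocks $\xi_a$. By (\ref{tail}), every fixed moment of the statistics below is bounded by a power of $\lambda$. Thus the complement of an event of overwhelming probability contributes $O(\lambda^{-k})$ to these moments, for every $k$.

\begin{lemma}\label{mom}
We have $\E W_\nu=\mu_\nu$ and
$$\E Q=\mathrm{Cov}(W)+\frac{4m-6}{m(m-1)}\mu\mu^*,\qquad\E(G+H)_{\nu\nu}\le\sigma_\nu^2+\frac{\mu_\nu^2}{m-1}.$$
For each triple, with the index $\nu$ omitted,
$$\sigma^2=(1+\delta_1)\,2\|V_I\|_F^2\,\varsigma^{-2}\,\mathfrak m+O\big((1+\mu)/\sqrt D\big),$$
where $\delta_1$ is negligible and $\mathfrak m$ is a weighted average of the numbers $\E\K(X_i,X_{i'})^2$ over distinct observations. In particular $\sigma^2\le C(1+\mu/\sqrt D)$.
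\end{lemma}

\pf{Lemma \ref{mom}}
The mean follows from (\ref{ci}). We have $Q_{\nu\nu'}=\sum_{a\ne b}U^\nu_{ab}(W_{\nu'}-W^{ab}_{\nu'})$, and $U^\nu_{ab}$ is independent of $W_{\nu'}^{ab}$. This gives $\E Q$.

Write the Hoeffding decomposition $U_{ab}=\mu/(m(m-1))+g_a+g_b+g_{ab}$. Put $e_1=\sum_a\E g_a^2$ and $e_2=\sum_{a\ne b}\E g_{ab}^2$. By orthogonality,
$$\sigma^2=4(m-1)^2e_1+2e_2,\qquad\E(G+H)_{\nu\nu}=\frac{\mu^2}{m-1}+(m+2)(m-1)e_1+2e_2 .$$
This proves the inequality.

For a unit vector $h=(h_l)_{l\in I}$ of $\mathbb R^I\otimes\ell_2$, the function $x\mapsto(\langle h_l,\e(x)\rangle)_l$ has $L_2$ norm at most $1$. Hence
\begin{equation}\label{lin}
\mathrm{Var}\langle\xi_a,h\rangle\le B\|V_a\|_{op}\le Cm/\lambda .
\end{equation}
It follows that $4(m-1)^2e_1\le C\mu/(\lambda\varsigma)\le C\mu/\sqrt D$. Moreover
$$m^2(m-1)^2\varsigma^2\,\E g_{ab}^2=\sum_{i\in a,\,i'\in b}\langle(c_i)_I,(c_{i'})_I\rangle^2\,\E\bar\K(X_i,X_{i'})^2,$$
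where $\bar\K$ is $\K$ centered in both variables. Centering lowers the second moment by at most $2B^2$. The coefficients sum to $\tr\big((V_a)_I(V_b)_I\big)$, which equals $m^2\|V_I\|_F^2$ up to a negligible relative error. This gives the formula for $\sigma^2$. Finally, $\mathfrak m\le2BC_0^3D$.\qed

\begin{lemma}\label{good}
With overwhelming probability, all the $\tilde\xi_a^\nu$ equal $\xi_a^\nu$, and
$$\chi_*=1,\qquad S_0\le S\le(1+\eps)S_0,\qquad\|U^\nu\|_{op}\le\eps,\qquad|r_a^\nu|\le\eps\sqrt{S_0}.$$
\end{lemma}

\pf{Lemma \ref{good}}
The first assertion follows from Proposition \ref{p1}.

Assume HYP-A. By (\ref{lin}) and $\|\bar\xi\|\le\|d\|_2\le C$, we have $\|\E\mathcal C\|_{op}\le C/(m\varsigma)\le C\beta\eps^5$. Apply the bounded differences inequality to the truncated blocks. It gives $\|\mathcal C-\E\mathcal C\|_F\le\sqrt m\,\delta\log\lambda$ with overwhelming probability. By (\ref{md}), we then have $\|\mathcal C\|_{op}\le\eps^4$. Since $\|\mathcal C_\nu\|_F^2\le H_{\nu\nu}+m\delta^2\le S_0$,
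$$\|\mathcal C\|_4^2\le\|\mathcal C\|_{op}\|\mathcal C\|_F\le\eps^4\sqrt{S_0}.$$
This bounds $S$, and Lemma \ref{dense} gives the rest.

Assume HYP-B. For each $D=D_\nu$, cover $\mathbb R$ by intervals of length $4C_0/D$ with starting points $2C_0/D$ apart. Their expected numbers of observations $m_k$ satisfy $m_k\le Cn/D$ and $\sum_km_k\le4n$. Let $t=\lceil(1+n/D)\log^2\lambda\rceil$. The probability that some interval holds $t$ observations is at most $\sum_km_k^t/t!\le4ne^{1-t}$. Outside these events,
$$\ell\le\lambda^{o(1)}\max_\nu\big(\sqrt{D_\nu}/\lambda+1/\sqrt{D_\nu}\big)\le\eps .$$
We conclude with (\ref{row}).\qed

\begin{lemma}\label{clt}
\begin{itemize}
\item[(a)] The $L_2$ norm of $\|Q-\E Q\|_F+|S_0-\E S_0|$ is $\tilde O(\eps\,\E S_0)$.
\item[(b)] For a single triple with $\mu\le\beta$, and for every $1$-Lipschitz function $g$,
$$|\E g(W)-\E g(\mu+\sigma\Z)|\le\lambda^{-c}.$$
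\end{itemize}
\end{lemma}

\pf{Lemma \ref{clt}}
(a) Let $F$ be an entry of $G$ or $H$. On the event of Lemma \ref{good}, Lemma \ref{taylor}(a) applied to $U^\nu/\sqrt{S_0}$ gives $|F|_\partial\le C\eps S_0$. By the Efron--Stein inequality,
$$\mathrm{Var}\,F\le\E\sum_a(\partial_aF)^2\le C\eps^2\E S_0^2 .$$
In particular $\mathrm{Var}\,S_0=\tilde O(\eps^2)\E S_0^2$, so $\E S_0^2\le2(\E S_0)^2$. The claim follows.

(b) Here $\E S_0^2\le C$, by (a) and Lemma \ref{mom}. First let $g$ have derivatives of orders $1$ to $4$ bounded by $1$. The function
$$f(x)=\int_0^1\E g'\big(\mu+u(x-\mu)+\sigma\sqrt{1-u^2}\,\Z\big)\,\mathrm du$$
is bounded by $1$, as are its first three derivatives. It solves
$$(x-\mu)f(x)-\sigma^2f'(x)=g(x)-\E g(\mu+\sigma\Z).$$
On the event of Lemma \ref{good}, Lemma \ref{taylor}(b) gives, after rescaling by $\sqrt{S_0}$,
$$\sum_{a\ne b}U_{ab}f(W^{ab})=Wf(W)-Qf'(W)+O(\eps S_0^2).$$
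On the same event $|W-W^{ab}|\le6\eps\sqrt{S_0}$. By independence, the left side therefore has mean $\mu\E f(W)+O(\beta\eps)$. Also $\E|Q-\sigma^2|=\tilde O(\eps)+O(\beta^2/m)$. Hence
$$|\E g(W)-\E g(\mu+\sigma\Z)|\le\sqrt\eps$$
for large $\lambda$. For a $1$-Lipschitz $g$, mollify at scale $t=\eps^{1/8}$. The total error is at most $C(t+\sqrt\eps\,t^{-3})=O(\eps^{1/8})$.\qed

\begin{thebibliography}{99}
\bibitem{AP} F. Autin and C. Pouet. Test on the components of mixture densities. arXiv:0912.0786, 2009.
\bibitem{AP2} F. Autin and C. Pouet. Adaptive test on components of densities mixture. \emph{Math. Methods Statist.} 21, 2012.
\bibitem{AP3} F. Autin and C. Pouet. Minimax rates over Besov spaces in ill-conditioned mixture-models with varying mixing-weights. \emph{J. Statist. Plann. Inference} 146, 2014.
\bibitem{Bar} A. D. Barbour. Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84, 1990.
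\bibitem{BT} C. Butucea and K. Tribouley. Nonparametric homogeneity tests. \emph{J. Statist. Plann. Inference} 136, 2006.
\bibitem{DM} A. Doronin and R. Maiboroda. Testing hypotheses on moments by observations from a mixture with varying concentrations. arXiv:1503.05395.
\bibitem{E90} M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{E17} M. S. Ermakov. On asymptotically minimax nonparametric detection of signal in Gaussian white noise. arXiv:1705.07408.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Jan} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 1995.
\bibitem{JK} J. Jure\v{c}kov\'a and J. Kalina. Nonparametric multivariate rank tests and their unbiasedness. arXiv:1203.0450.
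\bibitem{KBW} I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.} 50, 2022.
\bibitem{KSS} P. Kline, R. Saggio and M. S\o lvsten. Leave-out estimation of variance components. \emph{Econometrica} 88, 2020.
\bibitem{Leh} E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{McC} A. McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
\bibitem{RW} J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 2000.
\bibitem{Spo} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 1996.
\bibitem{Ste} C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp.}, vol. 2, 1972.
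\bibitem{Wij} R. A. Wijsman. Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1958.
\end{thebibliography}
\end{document}
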